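# Projection Complexity of Universal Dynamic Regret in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial constraints that need not have a common feasible point. Supantha and Sinha (2025) obtained near-optimal universal dynamic regret in this setting, with constraint violation governed by the path length of the constrained minimizers. Their algorithm projects onto the current feasible set in each of the $T$ rounds. We ask how many of these projections are needed.

We give a randomized algorithm that achieves their bounds with high probability using $\tilde O(\sqrt T)$ projections in expectation. We also prove that $\Omega(\sqrt T)$ projections are necessary in high dimension, even with any fixed number of gradient queries per round. Deterministic algorithms with the usual first-order feedback need $\Omega(T)$ projections, even in the plane. More generally, with $m$ projections and optimal regret, the best dimension-free violation bound of the form $V\sqrt{1+\mathcal P_T^\star}$ has $V=\tilde\Theta(\sqrt T+T/m)$, where $\mathcal P_T^\star$ is the path length of the minimizers.

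## 1 Introduction

In Constrained Online Convex Optimization (COCO), a learner commits to an action $x_t$ and then meets a convex cost $f_t$ and a convex constraint $g_t(x)\le0$. It aims to keep both its regret and its cumulative constraint violation (CCV) small. When the feasible sets $\mathcal X_t^\star=\{g_t\le0\}$ have no common point, regret is measured against feasible sequences $u_{1:T}$, and the bounds depend on their path length $\mathcal P_T(u_{1:T})$.

Supantha and Sinha (2025) gave two algorithms for this problem. The first guarantees, for all feasible $u_{1:T}$ at once,

$$
\text{UD-Regret}(f_{1:T};u_{1:T})\le C\sqrt{T(1+\mathcal P_T(u_{1:T}))},\qquad \mathrm{CCV}_T\le C\sqrt{T(1+\mathcal P_T^\star)}. \tag{1}
$$

Here $C=O(\log\log T)$, and $\mathcal P_T^\star$ is the length of the shortest path through the constrained minimizers. The algorithm adds a multiple of $\mathsf{dist}(x,\mathcal X_t^\star)$ to the cost, which requires a projection onto $\mathcal X_t^\star$ in every round. Their second algorithm uses only gradients, but its regret bound is linear in the path length. They also show by example that simply deleting the distance term from the first algorithm fails.

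That example concerns one surrogate cost. It does not tell us whether a different algorithm could attain (1) from gradients alone. We therefore ask:

> *How many projections onto the time-varying feasible sets does guarantee (1) require?*

**Our Contribution**

1. We attain (1) with an absolute constant $C$, with high probability, using $\tilde O(\sqrt T)$ projections in expectation (Theorem 1). The adversary may be adaptive. We assume no smoothness, Slater condition or error bound. With $m$ projections, the regret is unchanged and the CCV is $\tilde O\big((\sqrt T+T/m)\sqrt{1+\mathcal P_T^\star}\big)$.
2. We prove a matching lower bound in a more generous model, in which the learner sees $m$ constraint functions of its choice in full (Theorem 3). Optimal regret then forces $\mathrm{CCV}_T=\Omega(\sqrt T+T/(m+1))$ on an instance with $\mathcal P_T^\star=0$. In particular, first-order feedback alone cannot give (1).
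3. We show that randomization is essential. A deterministic learner with optimal regret and sublinear CCV on instances with $\mathcal P_T^\star=0$ must see $\Omega(T)$ constraints in full (Theorem 2).

Our algorithm uses projections only to estimate one number, the cumulative cost of the constrained minimizers. Plain sampling of $m$ rounds would estimate it with error $T/\sqrt m$, and would require solving a convex program for every sample. Our estimator has error $\tilde O\big((T/m)\sqrt{1+\mathcal P_T^\star}\big)$ and uses polylogarithmically many projections per sample on average. The reason is that every large sample moves an auxiliary point closer to the minimizers (Lemma 4), so large samples cannot occur often.

### 1.1 Related Works

**COCO with first-order feedback.** Sinha and Vaze (2024) obtained $O(\sqrt T)$ static regret and $\tilde O(\sqrt T)$ CCV under common feasibility. If the comparator's path length is known in advance, their method extends to dynamic regret (Lekeufack and Jordan, 2024; Abdullah et al., 2026). For unknown path length, Abdullah et al. (2026) extend the second algorithm of Supantha and Sinha to memory and predictions, with the same worst-case rates. Our lower bounds show that first-order methods cannot remove the knowledge of the path length, by doubling or otherwise, and keep the optimal rates.

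**COCO with full constraint feedback.** Recent static-regret algorithms exploit the geometry of the revealed feasible sets, which they access in every round (Balasundaram et al., 2026; Sarkar and Chakrabartty, 2026). The latter work uses a cumulative-loss test to decide when to move to a constrained minimizer. Our weighting rule has a similar purpose, but has to work with a rarely sampled benchmark.

**Saving projections and observations.** For a single fixed set, Mahdavi et al. (2012) and Thekumparampil et al. (2020) reduce the number of projections needed to minimize a fixed objective. We borrow from the latter the combination of Moreau smoothing and acceleration. We also use the random-level estimator of Rhee and Glynn (2015); Asi et al. (2021) applied such estimators to projection-efficient optimization. Correcting a prediction by an importance-weighted residual goes back at least to Robins et al. (1994). Our feedback model resembles label-efficient prediction (Cesa-Bianchi et al., 2005), where $m$ observations give regret of order $T/\sqrt m$.

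| Reference | Regret | CCV | Projections onto $\mathcal X_t^\star$ |
|---|---|---|---|
| Supantha and Sinha (2025), first algorithm | $\tilde O(\sqrt{T(1+P)})$ | $\tilde O(\sqrt{T(1+\mathcal P_T^\star)})$ | $T$ |
| Their second algorithm; Abdullah et al. (2026) | $\tilde O((1+P)\sqrt T)$ | $\tilde O(T^{3/4}+\sqrt{T(1+P_{\min})})$ | $0$ |
| **Theorem 1** (randomized) | $O(\sqrt{T(1+P)})$ | $O(\sqrt{T(1+\mathcal P_T^\star)})$ | $\tilde O(\sqrt T)$ |
| **Theorem 2** (any deterministic policy) | $O(\sqrt{T(1+P)})$ | $\Omega(T)$ | $o(T)$ |
| **Theorem 3** (any policy) | $O(\sqrt{T(1+P)})$ | $\Omega(\sqrt T+T/(m+1))$ | $m$ |

*Table 1: Results for unknown path length. Here $P=\mathcal P_T(u_{1:T})$, and $P_{\min}$ is its minimum over feasible sequences. Both lower bounds hold with $\mathcal P_T^\star=0$.*

## 2 Problem Statement and Performance Metrics

The decision set $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $D$. The horizon $T\ge4$ is known. In round $t$, the learner plays $x_t\in\mathcal X$. The adversary then chooses convex $G$-Lipschitz functions $f_t,g_t:\mathcal X\to\mathbb R$, together with oracles returning subgradients of norm at most $G$. It may use the entire past, but not the learner's future random choices. Each set $\mathcal X_t^\star=\{x\in\mathcal X:g_t(x)\le0\}$ is nonempty.

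**Definition 1 (Performance metrics).** A sequence $u_{1:T}$ is *feasible* if $u_t\in\mathcal X_t^\star$ for all $t$. We write $\mathcal P_T(u_{1:T})=\sum_{t=2}^T\|u_t-u_{t-1}\|$ and

$$
\text{UD-Regret}(f_{1:T};u_{1:T})=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^Tg_t^+(x_t).
$$

**Definition 2 (Constrained minimizers).** Let $f_t^\star=\min_{x\in\mathcal X_t^\star}f_t(x)$. Among the feasible sequences attaining these values, let $x_{1:T}^\star$ have the least path length, denoted by $\mathcal P_T^\star$.

**Definition 3 (Feedback).** After playing $x_t$, the learner sees $f_t$ and receives *first-order feedback* $(g_t(x_t),\nabla g_t(x_t))$. It may also *inspect* the current round or any earlier round, which reveals that round's constraint function in full. It can project onto $\mathcal X_t^\star$ only if it inspects round $t$.

**Remark 1.** Our upper bound counts every projection onto a set $\mathcal X_t^\star$, and uses inspections for nothing else. Our lower bounds count only inspected rounds, so they also bound the number of projections. Operations involving only $f_t$ and the fixed set $\mathcal X$ are not counted.

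## 3 COCO Algorithm with Few Projections

In this section we rescale so that $G=D=1$. Fix a failure probability $\delta\in(0,1)$, and put

$$
n=\lceil\log_2T\rceil,\qquad L=\ln(2n/\delta)>1.
$$

For $p\in\mathcal X$, the map $u\mapsto\|p-u\|^2$ is $2$-Lipschitz on $\mathcal X$. Hence any sequences $p_t,u_t\in\mathcal X$ and any $0\le\tau\le T$ satisfy

$$
\sum_{t=\tau+1}^T\big(\|p_t-u_t\|^2-\|p_{t+1}-u_t\|^2\big)\le1+2\mathcal P_T(u_{1:T}). \tag{2}
$$

### 3.1 Preliminaries

We need three variants of standard results, all proved in the Appendix. The first modifies the $\mathsf{ADER}$ ensemble of Zhang et al. (2018) so that its guarantee holds on every suffix of the horizon.

**Lemma 1.** *There is a deterministic online subroutine $\mathcal A^{\rm OCO}$ on $\mathcal X$ such that, for all loss vectors with $\|q_t\|\le2$, all $u_{1:T}$ in $\mathcal X$ and all $0\le\tau\le T$,*

$$
\sum_{t=\tau+1}^T\langle q_t,x_t-u_t\rangle\le5\sqrt{T(1+2\mathcal P_T(u_{1:T}))}.
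$$

The second is an empirical Bernstein inequality, in the style of Howard et al. (2021).

**Lemma 2.** *Let $X_t\in[-1,1]$ be adapted, with conditional mean $\mu_t$, and let $\alpha_t\in[-1,1]$ be predictable. Put $H_t=\sum_{s\le t}X_s^2$. With probability at least $1-\delta/2$,*

$$
\sum_{s\le t}\alpha_s(\mu_s-X_s)\le3\sqrt{L(4L+H_t)}\qquad\text{for all }t\le T.
$$

The third is the potential inequality for accelerated gradient descent (Tseng, 2008), applied to a smoothed cost. We will need the distance term on its left side, which is usually discarded.

**Lemma 3.** *Let $f$ be convex and $1$-Lipschitz on $\mathcal X$, and let $K\subseteq\mathcal X$ be nonempty, closed and convex. Given $z\in\mathcal X$, an integer $N\ge1$ and $\nu>0$, a deterministic procedure using $N$ projections onto $K$ returns $y,v\in K$ such that*

$$
\|v-x\|^2\le\|z-x\|^2-\frac{\nu N(N+1)}2\Big(f(y)-f(x)-\frac\nu2\Big)\qquad\text{for all }x\in K. \tag{3}
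$$

### 3.2 Estimating the Constrained Minimum

Fix $f,K,z$ as in Lemma 3, and let $f^\star=\min_Kf$. Let $\mathcal N=\{2^{-r}:r=0,1,\dots,2n\}$. For $1\le i\le n$ and $\nu\in\mathcal N$, let $(y^{i,\nu},v^{i,\nu})$ be the output of Lemma 3 with $N=2^i$. With $z^0=\mathsf{Proj}_K(z)$, define

$$
U_{-1}=f(z),\qquad U_0=f(z^0),\qquad U_i=\min_{\nu\in\mathcal N}f(y^{i,\nu})\quad(1\le i\le n).
$$

The following subroutine computes one increment of this sequence and returns an improved starting point.

**Algorithm 1: $\mathsf{PROBE}(f,K,z,j)$, for $0\le j\le n$**

1. Compute $U_{j-1}$ and $U_j$. Set $X=2^{j-2}(U_{j-1}-U_j)$ and $c=|U_{j-1}-U_j|$. Let $i\in\{j-1,j\}$ be the index of the larger value, with ties broken arbitrarily.
2. Define $z'$ by the first case that applies:
   - (a) If $j=0$, set $z'=z^0$.
   - (b) If $i=0$, set $z'=\mathsf{Proj}_K(z^0-c\nabla f(z^0))$.
   - (c) If $c<4^{-n}$, set $z'=z$.
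   - (d) Otherwise set $z'=v^{i,\nu}$, where $\nu$ is the largest element of $\mathcal N$ with $\nu\le c$.
3. Return $(X,z')$.

**Lemma 4.** *We have $0\le U_n-f^\star\le2/T$. Moreover, $\mathsf{PROBE}$ uses at most $4n2^j$ projections, returns $|X|\le1$, and satisfies*

$$
\|z'-x^\star\|^2\le\|z-x^\star\|^2-\tfrac34X^2+T^{-2}\qquad\text{for every }x^\star\in\arg\min_Kf. \tag{4}
$$

*Proof.* For $i\ge1$, apply (3) with $N=2^i$, $\nu=2/N\in\mathcal N$ and $x=x^\star$. Its left side is nonnegative, so

$$
0\le U_i-f^\star\le\frac\nu2+\frac2{\nu N^2}=2^{1-i}.
$$

The bound $0\le U_i-f^\star\le2^{1-i}$ is trivial for $i=0$. This proves the claim about $U_n$, and gives $c\le2^{2-j}$ for $j\ge1$. Since $c\le1$ always, $|X|\le1$ for every $j$. The number of projections is at most $\frac32(2n+1)2^j\le4n2^j$.

We check (4) in each case. If $j\ge1$, both $U_{j-1}$ and $U_j$ are at least $f^\star$, so $U_i-f^\star\ge c$.

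(a) The projection decreases the squared distance to $x^\star$ by at least $\|z-z^0\|^2\ge c^2=16X^2$.

(b) Here $j=1$. By convexity, $\langle\nabla f(z^0),z^0-x^\star\rangle\ge U_0-f^\star\ge c$. The squared distance therefore decreases by at least $2c^2-c^2=4X^2$.

(c) Here $|X|\le2^{-n}\le1/T$.

(d) Here $c/2<\nu\le c$ and $f(y^{i,\nu})-f^\star\ge U_i-f^\star\ge c$. By (3) and $i\ge j-1$, the decrease is at least

$$
\frac{4^i}2\,\nu\Big(c-\frac\nu2\Big)\ge\frac3{16}4^ic^2\ge\frac3{64}4^jc^2=\frac34X^2.\qquad\blacksquare
$$

### 3.3 The COCO Algorithm: Design and Analysis

Following the reduction of Supantha and Sinha (2025), we run $\mathcal A^{\rm OCO}$ on surrogate costs. Ours are

$$
\hat f_t=\lambda_tf_t+g_t^+,\qquad\lambda_t\in[0,1].
$$

With $\lambda_t\equiv1$, the learner could pay for large violations by making its cost smaller than $\sum_tf_t^\star$. We reduce $\lambda_t$ once we are confident that this is happening. Doing so is safe for the regret, since the learner is then ahead of every feasible comparator.

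**Algorithm 2: COCO with Few Projections**

*Parameter:* a sampling rate $\rho\in(0,1/2]$. Initialize $z_1\in\mathcal X$ arbitrarily and $\hat R_0=H_0=0$. Throughout, write

$$
w_t=\sqrt T+\frac{12}\rho\sqrt{L(4L+H_t)}.
$$

For $t=1,\dots,T$:

1. Play the action $x_t$ of $\mathcal A^{\rm OCO}$. Set $\lambda_t=\mathsf{Proj}_{[0,1]}\big(2+\hat R_{t-1}/w_{t-1}\big)$.
2. Pass $q_t=\lambda_t\nabla f_t(x_t)+\mathbf 1\{g_t(x_t)>0\}\nabla g_t(x_t)$ to $\mathcal A^{\rm OCO}$.
3. Draw level $j\in\{0,\dots,n\}$ with probability $\rho2^{-j}$, and no level with the remaining probability. If level $j$ is drawn, set $(X_t,z_{t+1})=\mathsf{PROBE}(f_t,\mathcal X_t^\star,z_t,j)$. Otherwise set $(X_t,z_{t+1})=(0,z_t)$.
4. Set $\hat\Delta_t=f_t(x_t)-f_t(z_t)+4X_t/\rho$. Update $\hat R_t=\hat R_{t-1}+\hat\Delta_t$ and $H_t=H_{t-1}+X_t^2$.

**Analysis:** Sum (4) with $x^\star=x_t^\star$ and use (2). This gives $\frac34H_T\le1+2\mathcal P_T^\star+1/T$. Thus, on every sample path,

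$$
H_T\le3(1+\mathcal P_T^\star). \tag{5}
$$

Let $U_{t,n}$ be the value of $U_n$ for $(f_t,\mathcal X_t^\star,z_t)$, whether or not it is computed. Put $\Delta_t=f_t(x_t)-U_{t,n}$. By Lemma 4,

$$
\Delta_t\le f_t(x_t)-f_t^\star\le\Delta_t+2/T. \tag{6}
$$

Condition on everything preceding the draw in round $t$, including $f_t$ and $g_t$. The increments telescope, so $X_t$ has conditional mean $\mu_t=\frac\rho4(f_t(z_t)-U_{t,n})$. Hence $\Delta_t-\hat\Delta_t=\frac4\rho(\mu_t-X_t)$. Apply Lemma 2 with $\alpha_t=1$ and with $\alpha_t=-\lambda_t$. With probability at least $1-\delta$,

$$
\sum_{s\le t}\Delta_s\le\hat R_t+w_t\quad\text{for all }t,\qquad\sum_{t=1}^T\lambda_t\Delta_t\ge\sum_{t=1}^T\lambda_t\hat\Delta_t-w_T. \tag{7}
$$

We work on this event from now on. Since $q_t$ is a subgradient of $\hat f_t$ at $x_t$, Lemma 1 gives, for every feasible $u_{1:T}$ and every $\tau$,

$$
\sum_{t>\tau}g_t^+(x_t)+\sum_{t>\tau}\lambda_t\big(f_t(x_t)-f_t(u_t)\big)\le5\sqrt{T(1+2\mathcal P_T(u_{1:T}))}. \tag{8}
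$$

**Bounding CCV:** Consider the potential

$$
\Phi_w(r)=\max_{\lambda\in[0,1]}\Big\{\lambda r-\frac w2(\lambda-2)^2\Big\}.
$$

It is non-increasing in $w$, and satisfies $\Phi_w(0)\le0$ and $\Phi_w(r)\ge-2w$. Its derivative $\mathsf{Proj}_{[0,1]}(2+r/w)$ is $(1/w)$-Lipschitz. As $w_t\ge w_{t-1}$,

$$
\Phi_{w_t}(\hat R_t)\le\Phi_{w_{t-1}}(\hat R_{t-1})+\lambda_t\hat\Delta_t+\frac{\hat\Delta_t^2}{2w_{t-1}}. \tag{9}
$$

We have $\hat\Delta_t^2/2\le1+16X_t^2/\rho^2$ and $w_{t-1}\ge\max\{\sqrt T,12\sqrt{H_t}/\rho\}$. Using $\sum_{t:X_t\ne0}X_t^2/\sqrt{H_t}\le2\sqrt{H_T}$, we get

$$
\sum_{t=1}^T\frac{\hat\Delta_t^2}{2w_{t-1}}\le\sqrt T+\frac8{3\rho}\sqrt{H_T}\le w_T.
$$

Summing (9) now yields $\sum_t\lambda_t\hat\Delta_t\ge-3w_T$. By (6) and (7), $\sum_t\lambda_t(f_t(x_t)-f_t^\star)\ge-4w_T$. Substituting this into (8) with $\tau=0$ and $u_{1:T}=x_{1:T}^\star$ gives

$$
\mathrm{CCV}_T\le5\sqrt{T(1+2\mathcal P_T^\star)}+4w_T.
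$$

Finally, (5) implies $w_T\le\sqrt T+(32L/\rho)\sqrt{1+\mathcal P_T^\star}$.

**Bounding Regret:** Let $\tau$ be the last round with $\lambda_\tau<1$, or $\tau=0$ if there is none. If $\tau\ge1$, then $\hat R_{\tau-1}<-w_{\tau-1}$, so $\sum_{t<\tau}\Delta_t\le0$ by (7). Every feasible comparator has $f_t(u_t)\ge f_t^\star$. Hence (6) gives

$$
\sum_{t\le\tau}\big(f_t(x_t)-f_t(u_t)\big)\le\sum_{t<\tau}(\Delta_t+2/T)+1\le3.
$$

After round $\tau$ we have $\lambda_t=1$. By (8), the remaining regret is at most $5\sqrt{T(1+2\mathcal P_T(u_{1:T}))}$.

**Counting Projections:** A round is inspected with probability at most $2\rho$. Its expected number of projections is at most $\sum_{j=0}^n\rho2^{-j}\cdot4n2^j\le6\rho n^2$.

Collecting these estimates proves our upper bound.

**Theorem 1 (Universal Dynamic Regret and CCV for Algorithm 2).** *In expectation, Algorithm 2 inspects at most $2\rho T$ rounds and makes at most $6\rho T\lceil\log_2T\rceil^2$ projections onto feasible sets. With probability at least $1-\delta$, simultaneously for all feasible $u_{1:T}$,*

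$$
\text{UD-Regret}(f_{1:T};u_{1:T})\le9\sqrt{T(1+\mathcal P_T(u_{1:T}))},\qquad\mathrm{CCV}_T\le\Big(12\sqrt T+\frac{128L}\rho\Big)\sqrt{1+\mathcal P_T^\star}.
$$

*In particular, if $L\le\sqrt T/2$, the choice $\rho=L/\sqrt T$ achieves (1) with $C=140$ and $O(L\sqrt T\log^2T)$ expected projections.*

**Computational aspects:** An uninspected round uses one subgradient of each function, two values of $f_t$, and $O(\log T)$ projections onto $\mathcal X$. Inside $\mathsf{PROBE}$, each projection is accompanied by at most one subgradient or one proximal step for $f_t$ over $\mathcal X$. These proximal steps are an additional requirement compared with Supantha and Sinha (2025). They do not involve $g_t$.

## 4 Lower Bounds for COCO with Limited Constraint Feedback

In this section it is convenient to take $G=2$ and $D=4$, which affects only absolute constants. An *instance* is a sequence of functions fixed in advance. When a constraint is written as a maximum, its oracle returns a subgradient of the first maximal term.

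Our lower bounds use only a weak consequence of the regret bound in (1).

**Definition 4.** Let $C\ge1$, possibly depending on $T$. A policy is *$C$-accurate* if, on every instance, with probability at least $0.9$,

$$
\sum_{t=1}^T\big(f_t(x_t)-f_t^\star\big)\le C\sqrt{T(1+\mathcal P_T^\star)}.
$$

Both proofs use two environments that the learner cannot tell apart. In one, the minimizers move and have low cost, so the learner must accept violations to keep up. In the other, a hidden constraint excludes the low-cost points and $\mathcal P_T^\star=0$.

### 4.1 Deterministic Policies

**Theorem 2.** *Let $\mathcal X=[-1,1]\times[0,1]$. Suppose a deterministic $C$-accurate policy inspects at most $m$ rounds, where $m+1\le T/(64C^2)$. Then $\mathrm{CCV}_T\ge T/(128C^2)$ on some instance with $\mathcal P_T^\star=0$.*

*Proof.* Let $\kappa=1/(64C^2)$ and $f_t(a,y)=-y$. When the policy plays $(a_t,y_t)$, choose $\epsilon_t\in\{\pm1\}$ with $\epsilon_ta_t\le0$, and define

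$$
g_t^1(a,y)=\kappa y-\epsilon_ta,\qquad g_t^0(a,y)=\max\{g_t^1(a,y),\,\kappa y\}.
$$

These functions give identical first-order feedback at $(a_t,y_t)$. Running the policy against the constraints $g_t^0$ determines an instance $\mathcal I_0$ and a set $S$ of inspected rounds. In $\mathcal I_0$, every feasible point has $y=0$. The origin is thus always a constrained minimizer, and $\mathcal P_T^\star=0$.

Form $\mathcal I_1$ by replacing $g_t^0$ with $g_t^1$ for all $t\notin S$. The policy behaves identically on the two instances. In $\mathcal I_1$, the origin is a minimizer for $t\in S$, and $(\epsilon_t\kappa,1)$ is a minimizer for $t\notin S$. This sequence has path length at most $2\kappa T+2m$. Accuracy on $\mathcal I_1$ gives

$$
T-m-\sum_ty_t\le C\sqrt{T(1+2\kappa T+2m)}\le2C\sqrt\kappa\,T=T/4.
$$

Hence $\sum_ty_t\ge T/2$. On $\mathcal I_0$, we obtain $\mathrm{CCV}_T\ge\kappa\sum_ty_t\ge\kappa T/2$. $\blacksquare$

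### 4.2 Randomized Policies

We now strengthen the learner. It may make $k$ value-and-subgradient queries to each $g_t$, counting the one at $x_t$. These can be made at any points of $\mathcal X$ and at any time after $x_t$ is played.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all integers $k\ge1$ and $0\le m\le T$, there is a decision set of dimension $O(kT)$ on which every $C$-accurate policy that inspects at most $m$ rounds in expectation satisfies*

$$
\mathrm{CCV}_T\ge c\Big(\sqrt T+\frac{T}{C(m+1)}\Big)
$$

*with probability at least $1/2$, on some instance with linear costs and $\mathcal P_T^\star=0$.*

*Proof.* Set

$$
M=20(m+1),\quad\beta=\frac1{\sqrt{200M}},\quad N=\frac{1600}{\beta^2},\quad\gamma=\frac\beta{\sqrt N}=\frac1{8000M},\quad\kappa=\frac1{32C}.
$$

Let $\mathcal X$ be the product of the unit balls of $\mathbb R^T$, $\mathbb R^N$ and $\mathbb R^{T\times k}$. Write $x=(a,b,e)$, with coordinates $a(t)$, $b(i)$ and $e(t,j)$. Let $\bar b=\frac1N\sum_ib(i)$. The learner's action is $x_t=(a_t,b_t,e_t)$. Let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs.

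If $\kappa\gamma\sqrt T<80$, it suffices to prove an $\Omega(\sqrt T)$ bound. Such a bound is due to Sinha and Vaze (2024), and here is a short argument. Take $f_t=0$ and $g_t=T^{-1/2}-\epsilon_ta(t)$. Any point with $a=\epsilon/\sqrt T$ is a common minimizer. In each round, the violation is at least $T^{-1/2}$ with conditional probability at least $1/2$. Thus $\mathrm{CCV}_T\ge\sqrt T/2$ with probability at least $1/2$, and averaging over $\epsilon$ gives a fixed instance.

From now on, assume

$$
\kappa\gamma\sqrt T\ge80. \tag{10}
$$

**The two environments:** Let $\sigma=(kT)^{-1/2}$ and $\omega=\sigma/(200kT)$. Draw independently:

- indices $i_t$, uniform on $\{1,\dots,N\}$;
- numbers $\theta(t,j)$, uniform on $[-\sigma,\sigma]$;
- signs $s_1,\dots,s_N$, with mean $0$ under $\mathbb P_0$ and mean $-\beta$ under $\mathbb P_1$.

Put $b^\star=s/\sqrt N$, and define

$$
f_t(x)=b(i_t),\qquad h_t(x)=\kappa(-\bar b-\gamma/4)-\epsilon_ta(t),
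$$

$$
g_t(x)=\max\Big\{h_t(x),\ \omega|e(t,1)-\theta(t,1)|,\ \dots,\ \omega^k|e(t,k)-\theta(t,k)|,\ \omega^{k+1}\big(b^\star(i_t)-b(i_t)\big)\Big\}.
$$

These functions are $2$-Lipschitz. The point $(a,b^\star,\theta)$ is feasible when $a(t)=\epsilon_t$. The last term of $g_t$ then shows that $f_t^\star=b^\star(i_t)$.

By Chebyshev's inequality, $\bar b^\star$ is within $\gamma/4$ of its mean except with probability $16/(N\beta^2)=0.01$. Call such a draw *typical*.

- Under $\mathbb P_0$, a typical draw has $\bar b^\star\ge-\gamma/4$. Then $(0,b^\star,\theta)$ is a minimizer in every round, so $\mathcal P_T^\star=0$.
- Under $\mathbb P_1$, a typical draw has $-5\gamma/4\le\bar b^\star\le-3\gamma/4$. Divide time into blocks of length $\lfloor(\kappa\gamma)^{-2}\rfloor$, the last possibly shorter. For a block $I$, set $a(t)=\kappa\gamma\epsilon_t\mathbf 1\{t\in I\}$. Then $(a,b^\star,\theta)$ lies in $\mathcal X$ and is a minimizer throughout $I$. There are at most $2\kappa^2\gamma^2T$ changes of block, so $\mathcal P_T^\star\le4\kappa^2\gamma^2T$.

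**The environments are hard to distinguish:** Consider a simulated run in which the $j$-th query to a not yet inspected $g_t$ is answered using only the first $j+1$ terms of the maximum. Inspections are answered truthfully.

The omitted terms are at most $2\omega^{j+1}$. The answer is therefore correct whenever the query point satisfies $|e(t,j)-\theta(t,j)|>2\omega$. The simulated run has not used $\theta(t,j)$ before this query, so the condition fails with probability at most $2\omega/\sigma$. By a union bound, the real and simulated runs agree except with probability $2kT\omega/\sigma=0.01$, in either environment.

Let $E$ be the event that at most $M$ rounds are inspected and $\sum_t\bar b_t\ge-\gamma T/2$. Condition on all randomness other than $s$, and stop the simulated run if it requests an $(M+1)$-th inspection. The stopped run determines whether $E$ occurs, and it adaptively reads at most $M$ signs. Each new sign contributes Kullback–Leibler divergence $-\frac12\ln(1-\beta^2)\le\beta^2$. By the chain rule and Pinsker's inequality, the two laws of the stopped run are within total variation distance $\sqrt{M\beta^2/2}=0.05$. For the real runs, this gives

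$$
\mathbb P_0(E)\le\mathbb P_1(E)+0.07. \tag{11}
$$

**Using the regret guarantee:** For a typical draw under $\mathbb P_1$, inequality (10) shows that the permitted regret is at most

$$
C\sqrt T+2C\kappa\gamma T=C\sqrt T+\gamma T/16<\gamma T/8.
$$

The index $i_t$ is independent of $(x_t,b^\star)$ and the past. The regret thus equals $\sum_t(\bar b_t-\bar b^\star)$ plus a martingale of variance at most $4T$. That martingale is at least $-20\sqrt T$ except with probability $0.01$. If it is, and $E$ occurs on a typical draw, then the regret is at least $\gamma T/4-20\sqrt T>\gamma T/8$. Accuracy therefore implies $\mathbb P_1(E)\le0.12$. By (11), $\mathbb P_0(E)\le0.19$.

**Bounding CCV:** By Markov's inequality, more than $M$ rounds are inspected with probability at most $0.05$. Hence, under $\mathbb P_0$, we have $\sum_t\bar b_t<-\gamma T/2$ with probability at least $0.76$. The martingale $\sum_t\epsilon_ta_t(t)$ has variance at most $T$, so it exceeds $10\sqrt T$ with probability at most $0.01$. Thus, with probability at least $0.74$, the draw is typical and

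$$
\mathrm{CCV}_T\ge\sum_th_t(x_t)\ge\frac{\kappa\gamma T}4-10\sqrt T\ge\frac{\kappa\gamma T}8.
$$

The last quantity is an absolute constant times $T/(C(m+1))$, and it is at least $10\sqrt T$ by (10). Averaging over the draw yields a fixed instance with $\mathcal P_T^\star=0$ on which this happens with probability at least $1/2$. $\blacksquare$

**Comparison between the upper and lower bounds:** Fix $\delta=0.1$ and a budget $1\le m\le T$. Consider algorithms with optimal regret and a dimension-free guarantee $\mathrm{CCV}_T\le V\sqrt{1+\mathcal P_T^\star}$. Theorem 3 forces $V=\Omega(\sqrt T+T/m)$. Theorem 1 matches this within a factor $O(\log\log T)$ when $m$ counts inspected rounds, by taking $\rho=m/(2T)$. It matches within a further factor $O(\log^2T)$ when $m$ counts individual projections. In particular, guarantee (1) with a constant or polylogarithmic $C$ has randomized projection complexity $\tilde\Theta(\sqrt T)$.

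## 5 Conclusion

First-order feedback cannot replace projections in guarantee (1), but randomization reduces their number from $T$ to $\tilde\Theta(\sqrt T)$. Two questions remain. Our randomized lower bound uses high dimension, and fewer projections may suffice when $d$ is fixed. Also, for $m\ll\sqrt T$, we have determined the best coefficient of $\sqrt{1+\mathcal P_T^\star}$, but not the best violation at each value of $\mathcal P_T^\star$. We do not know whether $\tilde O\big(\sqrt{T(1+\mathcal P_T^\star)}+T/m\big)$ is achievable.

## Appendix

### A.1 Proof of Lemma 1

Halve the loss vectors, so that $\|q_t\|\le1$. Put $B=\sqrt{1+2\mathcal P_T(u_{1:T})}\le2^n$. The iterates $p_t$ of projected gradient descent with step size $\eta$ satisfy (Zinkevich, 2003)

$$
2\eta\langle q_t,p_t-u_t\rangle\le\|p_t-u_t\|^2-\|p_{t+1}-u_t\|^2+\eta^2.
$$

By (2), their regret on every suffix is at most $B^2/(2\eta)+\eta T/2$.

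Run copies $p_t^0,\dots,p_t^n$ with step sizes $\eta_i=2^i/\sqrt T$. Combine them by

$$
y_t^n=p_t^n,\qquad y_t^i=\pi_t^ip_t^i+(1-\pi_t^i)y_t^{i+1}\quad(i<n),\qquad x_t=y_t^0.
$$

Each weight $\pi_t^i\in[0,1]$ follows projected gradient descent with step size $1/\sqrt T$ and gradient $\langle q_t,p_t^i-y_t^{i+1}\rangle\in[-1,1]$. The same estimate, applied on $[0,1]$, shows that $y^i$ has regret at most $\sqrt T$ against each of $p^i$ and $y^{i+1}$ on every suffix.

Choose $i$ with $2^i\le B<2^{i+1}$. The suffix regret of $x$ against $p^i$ is at most $(i+1)\sqrt T\le B\sqrt T$. That of $p^i$ against $u$ is at most $\frac32B\sqrt T$. Adding these and undoing the halving gives $5B\sqrt T$. $\blacksquare$

### A.2 Proof of Lemma 2

Let $S_t=\sum_{s\le t}\alpha_s(\mu_s-X_s)$, and fix $\theta\in\{2^{-1},\dots,2^{-n}\}$. Since $e^{-a-a^2}\le1-a$ for $|a|\le1/2$,

$$
\mathbb E\big[e^{-\theta\alpha_tX_t-\theta^2X_t^2}\mid\text{past}\big]\le1-\theta\alpha_t\mu_t\le e^{-\theta\alpha_t\mu_t}.
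$$

Thus $\exp(\theta S_t-\theta^2H_t)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality and a union bound, with probability at least $1-ne^{-L}=1-\delta/2$, we have $S_t\le\theta H_t+L/\theta$ for all $t$ and all such $\theta$.

The number $\theta^\star=\sqrt{L/(4L+H_t)}$ lies in $[2^{-n},1/2]$. Choosing $\theta\in(\theta^\star/2,\theta^\star]$ gives $S_t\le3\sqrt{L(4L+H_t)}$. $\blacksquare$

### A.3 Proof of Lemma 3

The Moreau envelope

$$
\phi(x)=\min_{x'\in\mathcal X}\Big\{f(x')+\frac{\|x-x'\|^2}{2\nu}\Big\}
$$

is convex and has a $(1/\nu)$-Lipschitz gradient on $\mathbb R^d$. Since $f$ is $1$-Lipschitz, $f-\nu/2\le\phi\le f$ on $\mathcal X$.

Let $a_i=\nu i/2$ and $A_i=\nu i(i+1)/4$, so that $A_i=A_{i-1}+a_i$ and $a_i^2\le\nu A_i$. Starting from $y_0=v_0=z$, compute for $i=1,\dots,N$

$$
p_i=\frac{A_{i-1}y_{i-1}+a_iv_{i-1}}{A_i},\qquad v_i=\mathsf{Proj}_K\big(v_{i-1}-a_i\nabla\phi(p_i)\big),\qquad y_i=\frac{A_{i-1}y_{i-1}+a_iv_i}{A_i}.
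$$

Since $A_0=0$, we have $y_i\in K$ for all $i\ge1$. Let $\ell_i\le\phi$ be the affine tangent to $\phi$ at $p_i$. Smoothness and the identity $y_i-p_i=(a_i/A_i)(v_i-v_{i-1})$ give

$$
A_i\phi(y_i)\le A_i\ell_i(y_i)+\tfrac12\|v_i-v_{i-1}\|^2\le A_{i-1}\phi(y_{i-1})+a_i\ell_i(v_i)+\tfrac12\|v_i-v_{i-1}\|^2.
$$

The point $v_i$ minimizes the $1$-strongly convex function $a_i\ell_i+\frac12\|\cdot-v_{i-1}\|^2$ over $K$. Hence, for $x\in K$,

$$
a_i\ell_i(v_i)+\tfrac12\|v_i-v_{i-1}\|^2\le a_i\phi(x)+\tfrac12\|x-v_{i-1}\|^2-\tfrac12\|x-v_i\|^2.
$$

Combining these inequalities and summing over $i$ yields

$$
2A_N\big(\phi(y_N)-\phi(x)\big)+\|v_N-x\|^2\le\|z-x\|^2.
$$

Finally, $\phi(y_N)-\phi(x)\ge f(y_N)-f(x)-\nu/2$. This proves (3) with $(y,v)=(y_N,v_N)$. $\blacksquare$
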